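\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\eZ}{e_{\mathbb{Z}}}
\newcommand{\eR}{e_{\mathbb{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The Price of Integer Sample Sizes]{The Price of Integer Sample Sizes in Multifidelity Monte Carlo Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multifidelity estimators are designed by optimizing over real sample sizes, which must then be rounded. The loss caused by this step is determined for the best linear unbiased estimator, assuming a known nonsingular covariance and fixed evaluation costs. A rounding rule is given which never increases the cost and multiplies the variance by at most $1+1/t$, provided the relaxed strategy evaluates all of its models together at $t$ inputs. Combined with an exhaustive model search, it gives an unbiased estimator within a factor $4$ of the minimax mean squared error at every budget which pays for one high-fidelity evaluation. When the budget is $\tau>1$ times the cost of evaluating every model once, the worst ratio of the integer optimum to the relaxed optimum is bounded independently of the number of models. This ratio is found up to an error exponentially small in $\tau$, and equals $1+2/\sqrt{\tau}+O(1/\tau)$ as $\tau\to\infty$. For at most $k$ models and $k,\tau\geq2$, it is $1+\Theta(\sqrt{\min\{k,\tau\}}/\tau)$.
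\end{abstract}

\maketitle

\section{Introduction}

Multifidelity methods estimate the mean of an expensive model by spending much of the budget on cheaper, correlated ones. Multilevel Monte Carlo (MLMC) \cite{giles}, multifidelity Monte Carlo (MFMC) \cite{pwg} and approximate control variates \cite{acv} are all of this kind, and all are dominated by the multilevel best linear unbiased estimator (MLBLUE) of Schaden and Ullmann \cite{su}. In each case the sample sizes are found by treating them as real numbers. Gruber, Gunzburger, Ju and Wang \cite{ggjw} pointed out that this fails at the budgets available in large simulations, where the relaxed solution asks for a fraction of an evaluation. They repaired MFMC by successively fixing such sample sizes at one. Their guarantee concerns a fixed chain of models and leaves the final rounding unquantified. It therefore remains to ask how much of the variance reduction promised by the relaxation can be had at a given budget, by any estimator.

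This work answers that question when the covariance of the models is known and nonsingular and the evaluation costs are fixed. The main tool is a rounding rule which uses a few joint evaluations of the models to absorb all rounding errors at once (cf.\ Theorem~\ref{thm:round}). Together with an exhaustive model search, it yields an estimator whose mean squared error (MSE) is within a factor $4$ of the minimax value at every budget which pays for one high-fidelity evaluation (cf.\ Theorem~\ref{thm:any}). The competitors may be adaptive, nonlinear and biased, but see only model outputs at i.i.d.\ inputs. The rule is also essentially unimprovable. Let the budget be $\tau$ times the cost of evaluating every model once, and let $\Gamma(\tau)$ be the worst ratio of the integer optimum to the relaxed optimum over all finite sets of models. Theorem~\ref{thm:gap} shows that, as $\tau\to\infty$,
\[
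\frac{1}{\Gamma(\tau)}=\max_{t=1,2,\ldots}\frac{t}{t+1}\Big(1-\frac t\tau\Big)+O\big(e^{-\tau/16}\big),
\qquad\text{so}\qquad \Gamma(\tau)=1+\frac{2}{\sqrt\tau}+O\Big(\frac1\tau\Big).
\]
With at most $k$ models and $k,\tau\geq 2$, the worst relative loss has exact order $\sqrt{\min\{k,\tau\}}/\tau$. Thus the relaxation is reliable at modest budgets however many models there are, but its relative error can be much larger than the order $1/\tau$ familiar from MLMC.

Several lines of earlier work are relevant. Liang \cite{liang} gives a recursive rounding for MFMC which never costs more than rounding up, reports a large loss for the method of \cite{ggjw} at the smallest budgets, and leaves aside the joint choice of models and integer sample sizes. For MLBLUE, Croci, Willcox and Wright \cite{cww} write the relaxation as a semidefinite program, and Cowen-Breen et al.\ \cite{multippi} show that rounding is harmless for fixed models as the budget tends to infinity. Since a relaxed optimum needs at most $k$ groups of models \cite{su}, rounding each group separately gives a relative loss $O(k/\tau)$ when $\tau\geq2k$. General rounding theorems in experimental design \cite{pr,alsw,lz} likewise require a budget which grows with the dimension or the support size. The upper bounds below have no such requirement. They combine Maurey's sampling argument \cite{pisier} with the sorted slots of Shmoys and Tardos \cite{st}. Random and stratified choices of levels are used in unbiased MLMC \cite{rg,vihola}, and a factor of the form $1+1/t$ appears for i.i.d.\ rank-one sampling in the analysis of ridge regression by Mourtada and Rosasco \cite[Lemma 2]{mr}. To the best of our knowledge, the guarantees under a hard budget and the matching lower bounds are new. The next Section fixes the setting.

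\section{Overview of Multifidelity Sample Allocation}\label{sec:overview}

Let $f^1,\dots,f^k$ be real-valued models of a random input $Z$, and write $F=(f^1,\dots,f^k)$. The goal is to estimate $y=\E[f^1(Z)]$. The means of the models are unknown, while the covariance $\Sigma$ of $F(Z)$ is known and positive definite. One evaluation of $f^i$ costs $w_i>0$, and the pair $(\Sigma,\bb w)$ is called an \emph{ensemble}.

A \emph{group} is a nonempty set $S\subseteq[k]=\{1,\dots,k\}$. A \emph{sample} of $S$ evaluates the models in $S$ at one new independent input. Write
\[
w(S)=\sum_{i\in S}w_i,\qquad W=w([k]),\qquad \|\beta\|^2=\beta^\intercal\Sigma\beta,
\]
and let $\R^S$ denote the vectors in $\R^k$ which vanish outside $S$. A \emph{strategy} is a family $\bb m=(m_S)$ of nonnegative numbers, with cost $c(\bb m)=\sum_S m_Sw(S)$. An integer strategy and weights $\beta_S\in\R^S$ define the estimator
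\[
\hat y=\sum_S\sum_{j=1}^{m_S}\beta_S\cdot F(\bb z_{S,j}),
\]
where the $\bb z_{S,j}$ are i.i.d.\ copies of $Z$. It is unbiased for all values of the means exactly when $\sum_Sm_S\beta_S=\bb e_1$, the first coordinate vector. The least possible MSE $e(\hat y)$ among these unbiased estimators is the MLBLUE variance
\begin{equation}\label{eq:V}
\begin{aligned}
V(\bb m)&=\min\Big\{\sum_Sm_S\|\beta_S\|^2:\ \beta_S\in\R^S,\ \sum_Sm_S\beta_S=\bb e_1\Big\}\\
&=\sup_{x\in\R^k}\big\{2x_1-x^\intercal\Psi(\bb m)x\big\},\qquad
x^\intercal\Psi(\bb m)x:=\sum_Sm_S\,x_S^\intercal\Sigma_S^{-1}x_S .
\end{aligned}
\end{equation}
Here $x_S$ and $\Sigma_S$ are restrictions to $S$, the second line is Lagrange duality, and $V=\infty$ if $f^1$ is never sampled. By convexity, nothing is gained by giving different weights to samples of the same group. MFMC is the case of nested groups $\{i,\dots,k\}$ with a particular form of the weights.

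Formula \eqref{eq:V} also defines a convex, lower semicontinuous function of real strategies. For a budget $p$, set
\[
\eZ(p)=\min_{\bb m\text{ integer},\ c(\bb m)\le p}V(\bb m),\qquad
\eR(p)=\min_{\bb m\text{ real},\ c(\bb m)\le p}V(\bb m).
\]
The relaxed problem has the following known description, a form of Elfving's theorem (cf.\ \cite{sagnol,su}).

\begin{lemma}\label{lem:relax}
Let
\[
\Lambda=\min\Big\{\sum_S\sqrt{w(S)}\,\|u_S\|:\ u_S\in\R^S,\ \sum_Su_S=\bb e_1\Big\}.
\]
Then $\eR(p)=\Lambda^2/p$. This value is attained by a strategy with at most $k$ groups, whose weights satisfy $\|\beta_S\|^2=\Lambda^2w(S)/p^2$.
\end{lemma}

\begin{proof}
Taking $u_S=m_S\beta_S$ and applying the Cauchy--Schwarz inequality gives $\Lambda^2\le c(\bb m)V(\bb m)$. Conversely, take a minimizer $(u_S)$ with the fewest nonzero terms. These terms are linearly independent. Otherwise $\sum\lambda_Su_S=0$ for some $\lambda\neq0$, and the families $(1+s\lambda_S)u_S$ are feasible. The objective is affine in $s$ until a term vanishes, and hence constant by minimality, so a term could be removed. For the nonzero terms, set $m_S=p\|u_S\|/(\Lambda\sqrt{w(S)})$ and $\beta_S=u_S/m_S$.
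\end{proof}

The integer optimum is a benchmark for more than linear estimators. A \emph{procedure of budget $p$} requests values $f^i(\bb z_j)$ one at a time, where $\bb z_1,\bb z_2,\dots$ are i.i.d.\ copies of $Z$ which it does not otherwise observe. Its requests, stopping rule and output may depend measurably on the earlier values and on independent randomness, but its total cost never exceeds $p$. A minimax statement of the following kind appears in \cite{multippi}. The standard Bayesian proof is included because adaptive procedures are allowed here.

\begin{lemma}\label{lem:minimax}
Let $p\ge w_1$. The infimum, over procedures of budget $p$, of the worst MSE over all laws of $F(Z)$ with covariance $\Sigma$ equals $\eZ(p)$.
\end{lemma}

\begin{proof}
The optimal integer MLBLUE attains $\eZ(p)$. For the converse, let $F(Z)\sim N(\mu,\Sigma)$ with prior $\mu\sim N(0,s^{-1}I)$, and condition on the independent randomness of the procedure. Let $n_S$ count the inputs at which exactly the models in $S$ were evaluated. Each request is determined by earlier values, so the likelihood is the product, over inputs, of the Gaussian densities of the observed subvectors. The posterior covariance is therefore $(sI+\Psi(\bb n))^{-1}$. The Bayes risk is at least the minimum of its $(1,1)$ entry over the finitely many integer strategies of cost at most $p$. By \eqref{eq:V}, this entry increases to $V(\bb n)$ as $s\downarrow0$.
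\end{proof}

\begin{remark}\label{rem:select}
The models must be selected with the budget in mind. Take three models of unit variance with costs $(1,\tfrac14,\epsilon)$, whose squared correlations with $f^1$ are $(1,1-\epsilon^2,1-\epsilon)$. For small $\epsilon$, the relaxed MFMC variance is asymptotic to $9\epsilon/(4p)$ with all three models and to $4\epsilon/p$ with $f^1,f^3$, while it is of order $1/p$ without $f^3$. The selection rule of \cite{pwg} used in \cite{ggjw} therefore keeps all three. At $p=W$ each is then evaluated once, and the MSE is $1$. Dropping $f^2$ gives MSE at most $5\epsilon$ at the same budget.
\end{remark}

\section{A Rounding Algorithm for Every Budget}\label{sec:alg}

The proposed method has two stages. The first, Algorithm~\ref{alg:select}, chooses a set of models $U\ni1$, reserves $t\geq1$ \emph{joint samples} of $U$, and allocates the remaining budget without regard to integrality. This means solving
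\begin{equation}\label{eq:anchored}
\begin{aligned}
v(p,U,t)=\min\quad& t\|\beta_0\|^2+\sum_{S\subseteq U}m_S\|\beta_S\|^2\\
\text{s.t.}\quad& t\beta_0+\sum_{S\subseteq U}m_S\beta_S=\bb e_1,\qquad \beta_0\in\R^U,\quad\beta_S\in\R^S,\\
& t\,w(U)+c(\bb m)\le p,\qquad m_S\ge0 .
\end{aligned}
\end{equation}
Equivalently, $V$ is minimized over real strategies on $U$ which give mass at least $t$ to the group $U$. This is the convex problem of \cite{cww} with one more linear constraint.

\begin{algorithm}[!ht]
\caption{Model Selection and Relaxed Allocation}\label{alg:select}
\begin{algorithmic}[1]
\Require An ensemble $(\Sigma,\bb w)$ and a budget $p\ge w_1$.
\For{each $U\subseteq[k]$ with $1\in U$ and each integer $1\le t\le p/w(U)$}
\State Solve \eqref{eq:anchored}.
\EndFor
\State \Return the pair $(U,t)$ minimizing $(1+1/t)\,v(p,U,t)$, with its strategy and weights.
\end{algorithmic}
\end{algorithm}

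The second stage, Algorithm~\ref{alg:round}, sorts the fractional parts of $\bb m$ by cost, cuts them into slots of unit mass, and draws one group from each slot but the first. Omitting the first slot keeps the cost within budget. Unbiasedness is then restored by changing only the weight of the joint samples.

\begin{algorithm}[!ht]
\caption{Rounding and Estimation}\label{alg:round}
\begin{algorithmic}[1]
\Require A set $U\ni1$, an integer $t\geq1$, and a feasible point of \eqref{eq:anchored}.
\State Set $r_S=m_S-\lfloor m_S\rfloor$ and $\bar r=\sum_Sr_S$.
\State Partition $[0,\bar r)$ into consecutive intervals of lengths $r_S$, in order of nonincreasing $w(S)$. Let $S(x)$ be the group whose interval contains $x$, and let $S(x)=\emptyset$ for $x\ge\bar r$.
\State For each integer $1\le j<\bar r$, draw $\xi_j$ uniformly from $[j,j+1)$, independently.
\State Set
\[
n_S=\lfloor m_S\rfloor+\#\{j:S(\xi_j)=S\},\qquad \tilde\beta_0=\frac1t\Big(\bb e_1-\sum_Sn_S\beta_S\Big).
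\]
\State \Return the estimator, based on i.i.d.\ inputs independent of the draws,
\[
\hat y=\sum_{j=1}^t\tilde\beta_0\cdot F(\bb z_{0,j})+\sum_S\sum_{j=1}^{n_S}\beta_S\cdot F(\bb z_{S,j}).
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
Apply Algorithm~\ref{alg:round} to a feasible point of \eqref{eq:anchored} with objective value $v$. For every outcome of the draws, $\hat y$ is conditionally unbiased and costs at most $t\,w(U)+c(\bb m)$. Its MSE, taken over both the draws and the inputs, satisfies
\begin{equation}\label{eq:round}
e(\hat y)\le v+\|\beta_0\|^2+\frac1t\sum_Sr_S\|\beta_S\|^2\le\Big(1+\frac1t\Big)v .
\end{equation}
In particular, the same bounds hold for $\eZ(p)$.
\end{theorem}

\begin{proof}
Put $w(\emptyset)=0$, $\beta_\emptyset=0$ and $b(x)=\beta_{S(x)}$. The function $w(S(x))$ is nonincreasing, so
\[
\sum_jw(S(\xi_j))\le\sum_j\int_{j-1}^jw(S(x))\,dx\le\sum_Sr_Sw(S).
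\]
This proves the cost bound. Conditional unbiasedness follows from $t\tilde\beta_0+\sum_S n_S\beta_S=\bb e_1$, and $\tilde\beta_0\in\R^U$. Consequently
\[
e(\hat y)=\E\sum_Sn_S\|\beta_S\|^2+\frac1t\,\E\|t\tilde\beta_0\|^2 .
\]
Let $Q=\sum_Sr_S\|\beta_S\|^2=\int_0^\infty\|b\|^2$ and $Q_0=\int_0^1\|b\|^2$. The first expectation equals $\sum_Sm_S\|\beta_S\|^2-Q_0$. For the second, write
\[
t\tilde\beta_0=\Big(t\beta_0+\int_0^1b\Big)+\sum_j\big(\E\, b(\xi_j)-b(\xi_j)\big).
\]
By the Cauchy--Schwarz inequality, the first bracket has squared norm at most $(t+1)(t\|\beta_0\|^2+Q_0)$. The other terms are independent and centered, and their second moments sum to at most $Q-Q_0$. Hence
\[
e(\hat y)\le\sum_Sm_S\|\beta_S\|^2-Q_0+\frac{t+1}{t}\big(t\|\beta_0\|^2+Q_0\big)+\frac{Q-Q_0}{t}
=v+\|\beta_0\|^2+\frac Qt .
\]
The second inequality in \eqref{eq:round} follows from $r_S\le m_S$. Finally, some outcome of the draws has conditional variance at most $e(\hat y)$, and it is an integer strategy of cost at most $p$.
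\end{proof}

\begin{remark}
The factor $1+1/t$ cannot be lowered, as is seen from a single model with a budget just below $(t+1)w_1$. Note also that the counts $n_S$ depend only on $\bb m$ and $\bb w$. If the models return several quantities of interest, each with its own covariance and weights, then one random rounding satisfies \eqref{eq:round} for each of them.
\end{remark}

It remains to see what is lost by insisting on joint samples. For $\tau>1$, define
\[
\varphi(\tau)=\max_{t=1,2,\ldots}\frac{t}{t+1}\Big(1-\frac t\tau\Big).
\]
The choice $t=\lfloor\sqrt\tau\rfloor$ and the identity $\frac{t(\tau-t)}{t+1}=\tau+2-(t+1)-\frac{\tau+1}{t+1}$ give, respectively, the two bounds
\begin{equation}\label{eq:phi}
\tau-2\sqrt\tau\le\tau\varphi(\tau)\le\tau+2-2\sqrt{\tau+1}.
\end{equation}

\begin{theorem}\label{thm:any}
For every ensemble and every budget $p\ge w_1$, Algorithms~\ref{alg:select} and \ref{alg:round} produce an unbiased estimator whose cost never exceeds $p$ and which satisfies
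\[
e(\hat y)\le4\,\eZ(p).
\]
If $p=\tau W$ with $\tau>1$, then also $e(\hat y)\le\eR(p)/\varphi(\tau)$.
\end{theorem}

\begin{proof}
Take an optimal integer strategy with its weights, and list its samples individually. If a model other than $f^1$ is evaluated only once, unbiasedness forces its weight to vanish. Delete all such evaluations, which leaves the estimator unchanged, and let $U$ be the set of models remaining. Each model of $U\setminus\{1\}$ is evaluated at least twice, so
\[
w(U)\le w_1+\tfrac12(p-w_1).
\]
Choose one sample containing $f^1$, enlarge it to a joint sample of $U$, and keep its weight as $\beta_0$. The other samples cost at most $p-w_1$ in total. Give each of them mass $\frac12$ and double its weight, averaging the weights of samples which have the same group. The result is feasible for \eqref{eq:anchored} with $t=1$, since it costs at most $w(U)+\frac12(p-w_1)\le p$. Its objective value is at most $2\eZ(p)$. The quantity minimized in Algorithm~\ref{alg:select} is thus at most $4\eZ(p)$, and Theorem~\ref{thm:round} gives the first claim.

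For the second, take $U=[k]$, an integer $1\le t<\tau$, $\beta_0=0$, and the strategy of Lemma~\ref{lem:relax} for the budget $p-tW$. Then $v(p,U,t)\le\eR(p)/(1-t/\tau)$. Apply Theorem~\ref{thm:round} and optimize over $t$.
\end{proof}

The second bound sets aside about $\sqrt\tau$ joint samples only to correct rounding errors. The main result shows that this loss is unavoidable. Let
\[
\Gamma_k(\tau)=\sup\frac{\eZ(\tau W)}{\eR(\tau W)},\qquad \Gamma(\tau)=\sup_k\Gamma_k(\tau),
\]
where the first supremum is over all ensembles of at most $k$ models.

\begin{theorem}\label{thm:gap}
The following bounds hold.
\begin{enumerate}[(a)]
\item For $\tau>1$,
\[
\frac{\tau}{\tau-1}\le\Gamma_2(\tau)\le\Gamma(\tau)\le\frac1{\varphi(\tau)}\le\frac{2\tau}{\tau-1}.
\]
\item For $k\ge2$ and $\tau\ge2$,
\[
\frac{1}{1000}\,\frac{\sqrt{\min\{k,\tau\}}}{\tau}\le\Gamma_k(\tau)-1\le10\,\frac{\sqrt{\min\{k,\tau\}}}{\tau}.
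\]
\item For $\tau\ge16$,
\[
\varphi(\tau)\le\frac1{\Gamma(\tau)}\le\varphi(\tau)+2e^{-\tau/16}.
\]
In particular, $\Gamma(\tau)=1+2/\sqrt\tau+O(1/\tau)$ as $\tau\to\infty$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:minimax}, the lower bounds on $\Gamma_k$ and $\Gamma$ apply to the worst-case MSE of every procedure, not only to rounding rules. Those in (b) and (c) are proved in Section~\ref{sec:examples}, and the expansion in (c) then follows from \eqref{eq:phi}.

\begin{proof}[Proof of (a) and of the upper bounds on $\Gamma_k$ and $\Gamma$]
Theorem~\ref{thm:any} gives $\Gamma\le1/\varphi$, and $t=1$ gives $\varphi(\tau)\ge(\tau-1)/(2\tau)$.

For the lower bound in (a), let $f^2=X$ and $f^1=X+\eta X'$, where $X,X'$ are independent standard normal variables, and let $w_2\le w_1=1$. Then $\Lambda\le\sqrt{w_2}+\eta\sqrt W$. An integer strategy which evaluates $f^1$ has $N\le1+(p-1)/w_2$ samples. The coefficients of $X$ in these samples sum to one, so its variance is at least $1/N$. Letting $\eta\to0$ gives $\Gamma_2(\tau)\ge p/(p-1+w_2)$ with $p=\tau(1+w_2)$. Now let $w_2\to0$.

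For the upper bound in (b), let $q=p-tW$ and apply Algorithm~\ref{alg:round} to the strategy of Lemma~\ref{lem:relax} for the budget $q$, with $U=[k]$ and $\beta_0=0$. It has at most $k$ groups, so $\sum_S r_Sw(S)\le\min\{q,kW\}$. The first inequality in \eqref{eq:round} gives
\[
\frac{\eZ(p)}{\eR(p)}\le\frac{\tau}{\tau-t}\Big(1+\frac1t\min\Big\{1,\frac{k}{\tau-t}\Big\}\Big).
\]
Put $h=\min\{k,\tau\}$ and $t=\lceil\sqrt h/2\rceil$, so that $t\le\min\{\sqrt h,\tau/2\}$. Then $\tau/(\tau-t)\le1+2t/\tau\le2$, and the minimum above is at most $2h/\tau$. The right side is therefore at most $1+2t/\tau+4h/(t\tau)\le1+10\sqrt h/\tau$.
\end{proof}

The result takes a simple form when the accuracy is prescribed instead of the budget.

\begin{corollary}\label{cor:cost}
If a real strategy reaches a given variance at cost $C$, then an integer strategy reaches it at cost at most
\[
\big(\sqrt C+\sqrt W\big)^2=C+2\sqrt{CW}+W .
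\]
No bound $C+a\sqrt{CW}+bW$ with constants $0\le a<2$ and $b\geq0$ holds for all ensembles and all $C$.
\end{corollary}

\begin{proof}
Let $t=\lceil\sqrt{C/W}\rceil$. Multiply the real strategy by $1+1/t$, which divides its variance by the same factor, and add $t$ joint samples with $\beta_0=0$. The cost is $C+C/t+tW\le C+2\sqrt{CW}+W$, and Theorem~\ref{thm:round} applies. A bound with constants $a,b$ would give $\Gamma(\tau)\le1+a/\sqrt\tau+O(1/\tau)$, so $a\ge2$ by Theorem~\ref{thm:gap}(c).
\end{proof}

For MFMC, rounding up costs at most $C+W$. Corollary~\ref{cor:cost} shows that no such additive estimate holds for the best estimator.

\section{Extremal Examples}\label{sec:examples}

The lower bounds come from ensembles in which the surrogates are useless individually, while many overlapping groups of them have a combination which is informative about $f^1$. The relaxation can spread its budget evenly over these groups. An integer strategy can sample only some of them, and must pay for large groups to learn how the chosen ones differ from the rest. The common construction is given first.

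Let $T_1,\dots,T_D$ be subsets of a set of $K$ indices, each of size $\alpha K\ge D$, and write $T_A=\bigcup_{a\in A}T_a$.

\begin{lemma}\label{lem:generic}
There is a $K\times D$ matrix $M$, whose column $a$ vanishes outside $T_a$, with the following property. If $\gamma\in\R^D$ has support $A\ne\emptyset$, then $M\gamma$ has at least $|T_A|-|A|+1$ nonzero entries. In particular, $M$ has rank $D$.
\end{lemma}

\begin{proof}
The matrices with the prescribed zeros form a space of dimension $N=\alpha KD$. Fix $A$ and a set $J\subseteq T_A$ with $|J|=|A|$. For each $i\in J$, choose $a(i)\in A$ with $i\in T_{a(i)}$. Suppose that $M\gamma$ vanishes on $J$ for some $\gamma$ with support $A$, scaled so that its first nonzero entry is one. The $|A|$ entries $M_{i,a(i)}$ lie in different rows, so they are smooth functions of the other $N-|A|$ entries and the $|A|-1$ free entries of $\gamma$. Such matrices therefore lie in a smooth image of an open subset of $\R^{N-1}$, which is a null set. Choose $M$ outside these finitely many null sets.
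\end{proof}

Let $X_0,\dots,X_D,H$ be independent standard normal variables. They form an orthonormal basis of their span $\mathcal H$ for the covariance inner product $\ip\cdot\cdot$. Both its norm and the Euclidean norm are denoted by $|\cdot|$. For $\kappa>0$ and $\nu\ge0$, set
\[
g_a=X_0+\kappa X_a\quad(1\le a\le D),\qquad f=\frac1D\sum_{a=1}^Dg_a+\nu H .
\]
Let $X'\in\R$ and $\zeta\in\R^K$ be further independent standard normal variables, and let $\Pi$ be the orthogonal projection onto the complement of the range of $M$. For $\eta>0$, define $K+2$ models by
\begin{equation}\label{eq:models}
f^1=f+\eta X',\qquad f^2=H,\qquad (f^3,\dots,f^{K+2})^\intercal=M(M^\intercal M)^{-1}g+\eta^{-1}\Pi\zeta .
\end{equation}
The first model costs $\omega>0$ and every other model costs $1/K$, so $W=1+\omega+1/K$.

Write a weight vector as $\beta=(\beta^1,\beta^2,b)$, with $b=M\gamma+\Pi b$. Then
\begin{equation}\label{eq:norm}
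\|\beta\|^2=|u(\beta)|^2+\eta^2(\beta^1)^2+\eta^{-2}|\Pi b|^2,\qquad u(\beta):=\beta^1f+\beta^2H+\gamma\cdot g\in\mathcal H .
\end{equation}
The map $u$ is linear and does not depend on $\eta$. Since $H,g_1,\dots,g_D$ are linearly independent, \eqref{eq:norm} shows that $\Sigma$ is positive definite.

Say that a group $S$ \emph{sees} the index $a$ if $(0,0,M\gamma)\in\R^S$ for some $\gamma$ with $\gamma_a\ne0$, and let $A(S)$ be the set of indices it sees. The vectors $\gamma$ with $(0,0,M\gamma)\in\R^S$ form a subspace, whose generic element has support $A(S)$. By Lemma~\ref{lem:generic},
\begin{equation}\label{eq:see}
w(S\setminus\{1,2\})\ge\frac{|T_{A(S)}|-|A(S)|+1}{K}\qquad\text{if }A(S)\ne\emptyset .
\end{equation}
Let $P_S$ be the orthogonal projection in $\mathcal H$ onto the span of $\{g_a:a\in A(S)\}$, with $f$ adjoined if $1\in S$ and $H$ adjoined if $2\in S$.

\begin{lemma}\label{lem:limit}
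For the ensemble \eqref{eq:models},
\[
\limsup_{\eta\to0}\Lambda\le\Lambda_0:=\sqrt{\alpha(1+\kappa^2)}+\frac{\nu}{\sqrt K}.
\]
Moreover, for every integer strategy $\bb n$ and every $x\in\mathcal H$,
\[
\liminf_{\eta\to0}V(\bb n)\ge2\ip fx-I_{\bb n}(x),\qquad I_{\bb n}(x):=\sum_Sn_S|P_Sx|^2 .
\]
\end{lemma}

\begin{proof}
Let $M_a$ be column $a$ of $M$. Decompose $\bb e_1$ as the sum of the $D$ vectors $(0,0,M_a/D)$, the vector $(0,\nu,0)$, and a remainder. By \eqref{eq:norm} their norms are $\sqrt{1+\kappa^2}/D$, $\nu$ and $\eta$. They are supported in groups of cost $\alpha$, $1/K$ and $W$. Hence $\Lambda\le\Lambda_0+\eta\sqrt W$.

On $\R^S$, the linear map $\beta\mapsto(I-P_S)u(\beta)$ vanishes whenever $\Pi b=0$. There is thus a constant $C$, independent of $\eta$ and $S$, such that $|(I-P_S)u(\beta)|\le C|\Pi b|$ on $\R^S$. For $\beta\in\R^S$ it follows that
\begin{align*}
\|\beta\|^2&\ge2\ip{u(\beta)}{P_Sx}-|P_Sx|^2+\eta^{-2}|\Pi b|^2\\
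&\ge2\ip{u(\beta)}{x}-|P_Sx|^2-2C|x||\Pi b|+\eta^{-2}|\Pi b|^2\\
&\ge2\ip{u(\beta)}x-|P_Sx|^2-C^2\eta^2|x|^2 .
\end{align*}
Sum over the samples, use $\sum_Sn_Su(\beta_S)=u(\bb e_1)=f$, and let $\eta\to0$.
\end{proof}

Only finitely many integer strategies cost at most $p$, and they do not depend on $\eta$. To bound $\liminf_{\eta\to0}\eZ(p)$ from below, it therefore suffices to supply a suitable $x$ for each such strategy which evaluates $f^1$.

\subsection{A prescribed number of models}

The first example proves the lower bound in Theorem~\ref{thm:gap}(b). For $k\le17$ it follows from $\Gamma_2(\tau)\ge1+1/\tau$, so let $k\ge18$. Let $K=2^r$ be the largest power of two not exceeding $k-2$, so that $K\ge\max\{16,k/3\}$. Choose $D=K/16$ distinct nonzero vectors $a\in\mathbb F_2^r$ and set
\[
T_a=\{i\in\mathbb F_2^r:a\cdot i=1\},\qquad \alpha=\kappa=\tfrac12,\qquad\omega=1 .
\]
The union of two of these sets has size $3K/4$. By \eqref{eq:see}, the cost $w(S\setminus\{1,2\})$ is at least $1/2$ if $S$ sees one index, and at least $11/16$ if it sees more. Put
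\[
p=\tau W\in[2\tau,3\tau],\qquad q=\min\{p,D/8\},\qquad\lambda=\sqrt{\alpha(1+\kappa^2)}=\sqrt{5/8},
\]
and choose $\nu\ge0$ so that $\Lambda_0=\lambda p/q$.

Fix an integer strategy $\bb n$ of cost at most $p$ which evaluates $f^1$. Call a sample \emph{large} if it contains $f^1$ or sees at least two indices, and let $t\ge1$ be the number of large samples. Let $N$ be the number of other samples which see an index, and let $B$ be the set of indices they see, so that $|B|\le N$. Take
\[
d=\frac1{32t},\qquad x=\lambda\Big(\big(1+\tfrac d2\big)X_0-2d\sum_{a\in B}X_a\Big)+\frac{H}{\sqrt K}.
\]

If $1\notin S$, the $H$ component of $x$ contributes $1/K$ to $|P_Sx|^2$ exactly when $2\in S$, and this matches the cost of $f^2$. Hence a sample which is not large and sees no index has $|P_Sx|^2\le w(S)$.

For $a\in B$, the projection of $x$ onto $g_a$ has squared norm $\frac12(1-\frac d2)^2\le\frac12-\frac38d$. Each of the $N$ samples therefore has $|P_Sx|^2\le w(S)-\frac38d$.

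The part of $x$ orthogonal to $H$ has squared norm at most $\frac58+d+\frac52d^2N$. A large sample without $f^1$ has $w(S\setminus\{2\})\ge\frac{11}{16}$, and one with $f^1$ has $w(S)\ge1\ge\frac{11}{16}+\frac1K$. In both cases,
\[
|P_Sx|^2\le w(S)-\frac1{16}+d+\frac52d^2N\le w(S)-\frac1{32}+\frac{dN}{8t}.
\]
Summing over all samples gives
\[
I_{\bb n}(x)\le p-\frac t{32}-\frac{dN}4 .
\]

On the other hand, $\ip fx=\Lambda_0+\lambda d(\frac12-|B|/D)$. Since $q\le D/8$,
\[
\frac{2p}{\Lambda_0}\ip fx\ge2p+qd-\frac{dN}4 .
\]
Lemma~\ref{lem:limit}, applied to $(\Lambda_0/p)x$, now yields
\[
\liminf_{\eta\to0}V(\bb n)\ge\frac{\Lambda_0^2}{p^2}\Big(p+\frac q{32t}+\frac t{32}\Big)\ge\frac{\Lambda_0^2}{p}\Big(1+\frac{\sqrt q}{16p}\Big).
\]
By Lemmas~\ref{lem:relax} and \ref{lem:limit}, $\Gamma_k(\tau)\ge1+\sqrt q/(16p)$. Since $q\ge\min\{k,\tau\}/384$ and $p\le3\tau$, this completes the proof of (b). \qed

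\subsection{Arbitrarily many models}

The second example proves the remaining inequality in Theorem~\ref{thm:gap}(c). Fix $\tau\ge16$, $0<\omega<1$ and an integer $s\ge2$. For large $D$, use the index set $[s]^D$ and put
\[
K=s^D,\qquad T_a=\{i\in[s]^D:i_a=1\},\qquad\alpha=\frac1s,\qquad\kappa=s^{1/4},\qquad\nu=0 .
\]
Let $p=\tau W\le3\tau$ and $\delta=D/(\alpha K)$. Take $D$ large enough that $\delta\le\frac12$, and set $p'=p/(1-\delta)\in[\tau,6\tau]$.

A union of $j\ge1$ of the sets $T_a$ has relative size $1-(1-\alpha)^j$, which is at least both $\alpha$ and $1-e^{-\alpha j}$. With $\ell(S)=\alpha|A(S)|$, inequality \eqref{eq:see} therefore gives, for every group,
\begin{equation}\label{eq:cover}
\frac{w(S)}{1-\delta}\ge1-e^{-\ell(S)}\ge\frac{\ell(S)}{1+\ell(S)} .
\end{equation}

Fix an integer strategy $\bb n$ of cost at most $p$, and let $L=\tau/16\geq 1$. Call a sample \emph{small} if $\ell(S)\le\omega$ and $1\notin S$, \emph{large} if $\ell(S)>L$, and \emph{medium} otherwise. Let $t$ be the number of large samples, and let $\ell_{\rm s}$ and $\ell_{\rm m}$ be the sums of $\ell(S)$ over the small and medium samples. By \eqref{eq:cover},
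\begin{equation}\label{eq:budget}
\frac{\ell_{\rm s}}{1+\omega}+\frac{\ell_{\rm m}}{1+L}+t\big(1-e^{-L}\big)\le p' .
\end{equation}
In particular $t\le2p'$. A sample which is not small costs at least $\omega/4$, so there are at most $12\tau/\omega$ of them. Let $B$ be the set of indices seen by small samples, so that $\alpha|B|\le\ell_{\rm s}\le12\tau$. Take
\[
\theta=\max\{t,\sqrt L\},\qquad d=\frac1{\theta+1},\qquad x=X_0-\frac d\kappa\sum_{a\in B}X_a .
\]
Then $\ip fx=1-d|B|/D\ge1-12\tau s/D$, which is positive for large $D$.

The three kinds of samples are now estimated, with $j=|A(S)|$. For a small sample, $\ip x{g_a}=1-d$ for each $a\in A(S)$, and the Gram matrix of these $g_a$ is at least $\kappa^2I$. Thus
\[
|P_Sx|^2\le(1-d)^2j/\kappa^2 .
\]
For a large sample,
\[
|P_Sx|^2\le|x|^2=1+d^2|B|/\kappa^2 .
\]
For a medium sample, the range of $P_S$ lies in the span of the orthogonal vectors $X_0$, $H$, $X_a$ for $a\in A(S)$, and $\sum_{a\in[D]\setminus A(S)}X_a$. Hence
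\[
|P_Sx|^2\le1+\frac{d^2j}{\kappa^2}+\frac{d^2|B|^2}{\kappa^2(D-j)}\le2+\frac{d^2j}{\kappa^2}.
\]
The last step holds once $D$ is large in terms of $s$ and $\tau$, because $j\le sL$ and $|B|\le12\tau s$. Summing and using $\alpha\kappa^2=s^{-1/2}$ gives
\begin{equation}\label{eq:info}
\alpha\kappa^2I_{\bb n}(x)\le\big((1-d)^2+td^2\big)\ell_{\rm s}+d^2\ell_{\rm m}+\frac{24\tau}{\omega\sqrt s}.
\end{equation}

Since $t\le\theta$ and $1+L\le\theta+\theta^2$, both $(1-d)^2+td^2$ and $d^2(1+L)$ are at most $\theta/(\theta+1)$. By \eqref{eq:budget}, the first two terms on the right of \eqref{eq:info} total at most
\[
(1+\omega)\frac{\theta}{\theta+1}\big(p'-t+te^{-L}\big)
\le(1+\omega)\Big(\frac{\theta(\tau-t)}{\theta+1}+p'-\tau+2p'e^{-L}\Big).
\]
Moreover, $\theta(\tau-t)/(\theta+1)\le\tau\varphi(\tau)$. If $\theta=t$, this holds by the definition of $\varphi$. Otherwise $\theta+1=\sqrt\tau/4+1\le\sqrt\tau/2$, so the left side is at most $\tau-2\sqrt\tau$ and \eqref{eq:phi} applies. It follows that
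\[
\alpha\kappa^2I_{\bb n}(x)\le R:=(1+\omega)\big(\tau\varphi(\tau)+p'-\tau+2p'e^{-L}\big)+\frac{24\tau}{\omega\sqrt s},
\]
where $R$ does not depend on $\bb n$.

Apply Lemma~\ref{lem:limit} to the vector $(\alpha\kappa^2\ip fx/R)\,x$. This gives $\liminf_{\eta\to0}V(\bb n)\ge\alpha\kappa^2\ip fx^2/R$. Since $\Lambda_0^2=\alpha(1+\kappa^2)$,
\[
\Gamma(\tau)\ge\Big(1-\frac{12\tau s}D\Big)^2\frac{\kappa^2}{1+\kappa^2}\,\frac pR .
\]
Let $D\to\infty$, then $s\to\infty$, and finally $\omega\to0$. The first two factors tend to one, $p$ and $p'$ tend to $\tau$, and $R$ tends to $\tau(\varphi(\tau)+2e^{-L})$. Hence $1/\Gamma(\tau)\le\varphi(\tau)+2e^{-\tau/16}$, which completes the proof of Theorem~\ref{thm:gap}. \qed

\section{Conclusion}

The effect of integer sample sizes on optimal multifidelity estimation has been determined for known covariances and fixed costs. Reserving joint samples allows a relaxed strategy to be rounded within a hard budget, with a loss which does not depend on the number of models. This gives an estimator within a factor $4$ of the minimax error whenever one high-fidelity evaluation is affordable. Its guarantee relative to the relaxation is the best possible, up to a term exponentially small in $p/W$.

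Some limits of these results should be noted. The factor $4$ is not claimed to be sharp, and the exact form of $\Gamma(\tau)$ is approached by ensembles with very many models, so Theorem~\ref{thm:gap}(b) is the relevant statement for moderate $k$. The rounding step is inexpensive, but Algorithm~\ref{alg:select} is exponential in $k$, as are the model search of \cite{pwg,ggjw} and the full program of \cite{cww}. The cost of estimating $\Sigma$ has not been counted. Whether the joint samples can also serve as pilot samples with similar guarantees is left open.

\begin{thebibliography}{99}

\bibitem{alsw} Z.~Allen-Zhu, Y.~Li, A.~Singh, and Y.~Wang, ``Near-optimal discrete optimization for experimental design: a regret minimization approach,'' \emph{Math. Program.}, vol.~186, 2021.

\bibitem{multippi} C.~Cowen-Breen, A.~Agarwal, S.~Bates, W.~W. Cohen, J.~Eisenstein, A.~Globerson, and A.~Fisch, ``Multiple-prediction-powered inference,'' arXiv:2603.27414, 2026.

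\bibitem{cww} M.~Croci, K.~E. Willcox, and S.~J. Wright, ``Multi-output multilevel best linear unbiased estimators via semidefinite programming,'' \emph{Comput. Methods Appl. Mech. Engrg.}, vol.~413, 2023. arXiv:2301.07831.

\bibitem{giles} M.~B. Giles, ``Multilevel Monte Carlo methods,'' \emph{Acta Numer.}, vol.~24, 2015.

\bibitem{acv} A.~A. Gorodetsky, G.~Geraci, M.~S. Eldred, and J.~D. Jakeman, ``A generalized approximate control variate framework for multifidelity uncertainty quantification,'' \emph{J. Comput. Phys.}, vol.~408, 2020.

\bibitem{ggjw} A.~Gruber, M.~Gunzburger, L.~Ju, and Z.~Wang, ``A multifidelity Monte Carlo method for realistic computational budgets,'' arXiv:2206.07572, 2022.

\bibitem{lz} L.~C. Lau and H.~Zhou, ``A local search framework for experimental design,'' arXiv:2010.15805, 2020.

\bibitem{liang} J.~Liang, ``Recursive rounding of sample size estimation for multi-fidelity Monte Carlo,'' arXiv:2607.29607, 2026.

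\bibitem{mr} J.~Mourtada and L.~Rosasco, ``An elementary analysis of ridge regression with random design,'' arXiv:2203.08564, 2022.

\bibitem{pwg} B.~Peherstorfer, K.~Willcox, and M.~Gunzburger, ``Optimal model management for multifidelity Monte Carlo estimation,'' \emph{SIAM J. Sci. Comput.}, vol.~38, 2016.

\bibitem{pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{pr} F.~Pukelsheim and S.~Rieder, ``Efficient rounding of approximate designs,'' \emph{Biometrika}, vol.~79, 1992.

\bibitem{rg} C.-H. Rhee and P.~W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol.~63, 2015.

\bibitem{sagnol} G.~Sagnol, ``Computing optimal designs of multiresponse experiments reduces to second-order cone programming,'' \emph{J. Statist. Plann. Inference}, vol.~141, 2011.

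\bibitem{su} D.~Schaden and E.~Ullmann, ``On multilevel best linear unbiased estimators,'' \emph{SIAM/ASA J. Uncertain. Quantif.}, vol.~8, 2020.

\bibitem{st} D.~B. Shmoys and \'E.~Tardos, ``An approximation algorithm for the generalized assignment problem,'' \emph{Math. Program.}, vol.~62, 1993.

\bibitem{vihola} M.~Vihola, ``Unbiased estimators and multilevel Monte Carlo,'' \emph{Oper. Res.}, vol.~66, 2018.

\end{thebibliography}

\end{document}
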